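# Attainable count distributions and their cost in the control model of diurnal fish migration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unit-time count of fish passing a fixed point in a river has been modeled by a square-root diffusion whose reversion and noise run on one biological clock. A recent minimization principle treats this clock as a control that brings the count to zero at sunset. We ask which other terminal distributions a clock can produce, and at what cost. For a zero initial count and positive Lipschitz source and volatility, a scalar differential equation assigns to each distribution a required supply of migrants. The distribution is unattainable if this number exceeds the actual supply. It is attainable if the number is smaller and an exponential moment condition holds. Volatility enters only through its maximum over the remaining daytime. For cost weights of power type, an explicit integral of the lower quantiles decides whether the latter distributions have finite cost. If the volatility is constant, this integral gives the minimal cost of every attainable distribution up to additive and multiplicative constants. As an application, we obtain the sharp bound on the probability of a large count over all clocks.

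**Keywords**

Diurnal fish migration, Schrödinger Bridge, Attainable distributions, Azéma–Yor barycenter, Hardy inequality

## 1. Introduction

This paper studies what a biological clock can and cannot do in a stochastic model of intraday fish counts. We replace the zero terminal count of the model by a prescribed distribution and examine both feasibility and cost.

### 1.1 Problem background

Yoshioka [1] described the 10-min counts of juvenile *Ayu* (*Plecoglossus altivelis altivelis*) by a non-negative diffusion bridge. Migrants arrive in physical time, while reversion and fluctuation follow a clock that accelerates toward sunset. In [2], which extends [3], this clock was identified as the optimal control of a problem of Schrödinger Bridge type. Later studies added mean-field effects [4], model misspecification [5], and random initial and terminal times [6].

All these bridges end at zero. A naive modification with a positive endpoint was observed to fail [1, Remark 5], and random endpoint values were left as a theoretical challenge in [2]. Before such a problem can be solved, one must know which terminal distributions are possible at all. This is not obvious, because a single control drives both drift and noise and has no effect on the source.

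The closest mathematical results concern Skorokhod embedding. Azéma and Yor [7] embedded a distribution in Brownian motion by means of its barycenter function. The embeddable distributions are known for Brownian motion with drift [8,9] and for time-homogeneous diffusions [10]; see [11] for embeddings in bounded time and [12] for a recent application. These criteria use one fixed scale function. The models fitted in [2] have time-dependent volatility, so they have no such function.

For constrained dynamics, Bayraktar et al. [13] gave an abstract existence criterion, with one inequality for each test function and one control problem inside each inequality. Transport with a running cost has a duality theory [14] and a Benamou–Brenier formulation [15]. To our knowledge, these works provide neither an explicit feasibility test nor a cost estimate for the present dynamics.

### 1.2 Aim and contribution

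We aim to answer both questions directly from the quantile function of the target. The source and volatility are positive and Lipschitz throughout, and the cost weight behaves like a power of the time to sunset.

First, we reduce feasibility to one nonlinear barycenter equation (**Proposition 1**). It produces a number that cannot exceed the total supply of migrants if the target is attainable. Strict inequality is sufficient under an exponential moment condition. We also settle the case of equality for constant volatility and, under the same moment condition, for strictly decreasing volatility. These are the two forms of volatility used in [2].

Second, we give a lower bound for the cost of any target (**Proposition 2**). Its finiteness is also sufficient for finite cost under the sufficient condition above. For constant volatility, it is sharp up to constants that do not depend on the target. The constant-volatility results extend to random initial counts with a finite exponential moment of the appropriate order (**Proposition 3**).

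Several tools are borrowed. The necessity proof adapts the Azéma–Yor martingales [7] and their use as pathwise bounds [16]. The construction uses Skorokhod's randomization over two-point laws (see [17]). The advantage of betting at the most favorable ratio of drift to variance goes back to Pestien and Sudderth [18]. The new ingredients are a barycenter equation whose scale function changes along the solution, a supermartingale showing that this equation cannot be improved, and the matching cost bounds.

**Section 2** recalls the model. **Section 3** states the main results, and **Section 4** applies them. **Section 5** concludes. All proofs are in the **Appendix**.

## 2. Diffusion bridge

### 2.1 The model

Sunrise is time $0$, sunset is time $T$, and $B$ is a standard Brownian motion. The controlled count of [2] satisfies

$$
dX_t=(a_t-u_tX_t)\,dt+\sigma_t\sqrt{u_tX_t}\,dB_t,\qquad X_0=0, \tag{1}
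$$

where $a$ is the source, $\sigma$ is the volatility, and $u$ is the speed of the clock. The cost of migration is

$$
J(u)=\mathbb E\int_0^T\frac{X_tu_t^{m+1}}{(m+1)w_t}\,dt. \tag{2}
$$

We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

***Assumptions***

(a) $a$ and $\sigma$ are positive and Lipschitz continuous on $[0,T]$.

(b) $m>0$, and $w$ is measurable with $w_t\asymp(T-t)^{\beta-m}$ on $[0,T)$ for some $\beta>0$.

(c) A *control* is a non-negative process $u$, progressively measurable for the Brownian filtration, together with a continuous, adapted, non-negative solution $X$ of (1) on $[0,T]$ such that $\int_0^Tu_tX_t\,dt<\infty$ almost surely. Its cost may be infinite.

The bridge of [1] is obtained from a deterministic clock $u=h$ with $c/(T-t)\le h_t\le c/(T-t)+c'$. The weight assigned to it in [2] is

$$
w_t=(h_t/h_0)^m\exp\Big(-\frac m{m+1}\int_0^th_s\,ds\Big).
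$$

This weight satisfies (b) with $\beta=cm/(m+1)$. The finite-cost condition $c<1+1/m$ of [2] thus reads $\beta<1$.

### 2.2 Model properties

Set

$$
b_t=\int_t^Ta_s\,ds,\qquad \kappa_t=\frac2{\sigma_t^2},\qquad \underline\kappa=\min_t\kappa_t,\qquad \overline\kappa=\max_t\kappa_t .
$$

Here $b_t\asymp T-t$ is the supply still to arrive, and $b_0$ is the total supply. With $Y_t=X_t+b_t$ and $v_t=u_tX_t$, equation (1) becomes

$$
dY_t=-v_t\,dt+\sigma_t\sqrt{v_t}\,dB_t,\qquad Y_0=b_0,\qquad Y_t\ge b_t,\qquad Y_T=X_T. \tag{3}
$$

Thus $Y$ is a supermartingale above a descending floor. Localization and $Y\ge0$ give

$$
\mathbb E\int_0^Tv_t\,dt\le\mathbb EY_0. \tag{4}
$$

For $\psi\in C^2$, the drift of $\psi(Y_t)$ is $v_t\mathcal L_t\psi(Y_t)$, where $\mathcal L_t\psi=-\psi'+\psi''/\kappa_t$.

### 2.3 Control perspective

Running the clock amounts to placing a bet that is locally fair in the scale $e^{\kappa_ty}$. Upward moves are therefore easiest when the volatility is large. However, a bet can risk only the part of $Y$ above the floor, that is, only migrants that have already arrived. If the volatility decreases during the day, the odds are best when there is least to stake. The attainable distributions are determined by this trade-off.

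## 3. Control problem

### 3.1 Schrödinger Bridge

Let $\nu$ be a probability law on $[0,\infty)$. We call it *attainable* if $X_T\sim\nu$ for some control. We consider the following problem (**Problem S**): *decide whether $\nu$ is attainable, and estimate*

$$
\Phi(\nu)=\inf\{J(u):X_T\sim\nu\},\qquad \inf\emptyset=+\infty .
$$

Problem O of [2] is the case $\nu=\delta_0$. We describe $\nu$ by its quantile function and lower barycenter,

$$
q(p)=\inf\{y\ge 0:\nu([0,y])>p\},\qquad \bar q(p)=\frac1p\int_0^pq(r)\,dr .
$$

The function $q$ is right-continuous, and $q(1)=+\infty$.

### 3.2 Attainable distributions

Define

$$
k(l)=\min\{\kappa_t:b_t\le l\}\quad(l\ge0),\qquad S(\theta,z)=\frac{e^{\theta z}-1}{\theta}.
$$

The function $k$ is non-increasing and Lipschitz, and $k(b_t)=2/\max_{t\le s\le T}\sigma_s^2$. By **Lemma 1** in the **Appendix**, there is a unique locally Lipschitz function $\ell$ on $(0,1)$ such that

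$$
p\,\ell'(p)=S\big(k(\ell(p)),\,q(p)-\ell(p)\big)\ \text{ a.e.},\qquad 0\le\ell\le q. \tag{5}
$$

It is non-decreasing. We call $\Lambda(\nu)=\ell(1):=\ell(1-)\in[0,\infty]$ the *required supply* of $\nu$.

We say that $\nu$ is *light-tailed* if $\int e^{\theta y}\nu(dy)<\infty$ for some $\theta>\underline\kappa$.

***Proposition 1 (Attainability)***

*(a) If $\nu$ is attainable, then $\Lambda(\nu)\le b_0$.*

*(b) If $\nu$ is light-tailed and $\Lambda(\nu)<b_0$, then $\nu$ is attainable.*

*(c) If $\sigma$ is constant, then $\nu$ is attainable if and only if $\Lambda(\nu)\le b_0$.*

*(d) If $\sigma$ is strictly decreasing, then a light-tailed law $\nu$ is attainable if and only if $\Lambda(\nu)<b_0$ or $\nu=\delta_{b_0}$. In this case, every law with $\Lambda(\nu)<b_0$ is light-tailed.*

Equation (5) can be read informally as follows. Suppose that $Y=\ell$ on a fraction $p$ of days whose outcome is still undecided. Sending a further fraction $dp$ to the height $q(p)$ forces the rest down by $S(\theta,q-\ell)\,dp/p$, where $\theta$ is the current value of $\kappa_t$. The bet must wait until the floor is below $\ell$, so the best available value is $\theta=k(\ell)$. Equation (5) serves the highest targets first, and part (a) says that no other strategy does better.

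***Remark 1*** If $\kappa_t\equiv\kappa$, then

$$
e^{\kappa\ell(p)}=\frac1p\int_0^pe^{\kappa q(r)}\,dr. \tag{6}
$$

This is the Azéma–Yor barycenter in natural scale. The condition in (c) becomes $\int e^{\kappa y}\nu(dy)\le e^{\kappa b_0}$, the classical embedding condition for Brownian motion with drift [8–10]. Part (c) therefore adds only that the floor excludes no further law. The floor does affect the cost.

***Remark 2*** By **Lemma 1**, $\Lambda(\nu)<\infty$ already implies a finite exponential moment of order $k(\Lambda(\nu))\ge\underline\kappa$. The light-tail condition thus leaves out only laws whose exponential moments stop exactly at $\underline\kappa$.

### 3.3 Minimal cost

For $s>0$, let $p_\nu(s)=\sup\{p\in(0,1):\bar q(p)\le s\}$, with $\sup\emptyset=0$. This is the largest fraction of days over which the mean terminal count is at most $s$. Define

$$
K_\nu(s)=p_\nu(s)\min\{1,q(p_\nu(s))\}^{m+1},\qquad I(\nu)=\int_0^{b_0}\frac{K_\nu(s)}{s^\beta}\,ds. \tag{7}
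$$

The function $K_\nu$ is non-decreasing and takes values in $[0,1]$. It does not involve $\sigma$.

***Proposition 2 (Cost of a target)***

*There is a constant $C$, depending only on $T,a,\sigma,m,w$, for which the following hold.*

*(a) Every law satisfies $I(\nu)\le C(1+\Phi(\nu))$.*

*(b) If $\nu$ is light-tailed and $\Lambda(\nu)<b_0$, then $\Phi(\nu)<\infty$ if and only if $I(\nu)<\infty$.*

*(c) If $\sigma$ is constant, then every attainable law satisfies*

$$
C^{-1}\big(1+I(\nu)\big)\le1+\Phi(\nu)\le C\big(1+I(\nu)\big). \tag{8}
$$

For $\nu=\delta_0$ we have $K_\nu\equiv1$, and we recover the threshold $\beta<1$ of [2]. In that problem, a unit of supply arriving when $b_t=s$ costs an amount of order $s^{-\beta}$. Formula (7) discounts this price by $K_\nu(s)$ for a general target.

### 3.4 Random initial count

In this subsection only, $X_0$ has a law $\mu$ and is independent of $B$, and controls may depend on $X_0$.

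***Proposition 3 (Two prescribed marginals)***

*Assume that $\sigma$ is constant, put $\kappa=2/\sigma^2$, and assume $\int e^{\kappa x}\mu(dx)<\infty$. Then $\nu$ is attainable if and only if*

$$
\int\big(\eta-e^{\kappa(x+b_0)}\big)^+\mu(dx)\le\int\big(\eta-e^{\kappa y}\big)^+\nu(dy)\quad\text{for all }\eta>0. \tag{9}
$$

*In that case (8) holds, with $C$ depending also on the mean of $\mu$.*

## 4. Application

### 4.1 Large counts

The following bound requires no knowledge of the clock, which may be random and depend on the whole past of the count.

***Proposition 4 (Sharp exceedance bound)***

*For every $y>b_0$,*

$$
\sup_u\mathbb P(X_T\ge y)=1-\exp\left(-\int_0^T\frac{a_t\,k(b_t)}{e^{k(b_t)(y-b_t)}-1}\,dt\right). \tag{10}
$$

Neither this result nor **Proposition 1** involves $w$. Both therefore apply at any time of day, after taking that time as $T$.

### 4.2 Small counts

When $\beta\ge1$, finiteness of the cost depends on the mass of $\nu$ near zero.

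***Proposition 5 (Thresholds)***

*Assume that $\nu$ is light-tailed with $\Lambda(\nu)<b_0$, or that $\sigma$ is constant and $\Lambda(\nu)\le b_0$. If $\beta<1$, then $\Phi(\nu)<\infty$. For general $\beta$, the criteria in* ***Table 1*** *hold.*

**Table 1.** Finite-cost criteria. Here $\alpha>0$, and the conditions refer to small $x$ and $s$.

| $\nu(\{0\})$ | $\nu((0,x])$ | $K_\nu(s)$ | $\Phi(\nu)<\infty$ exactly when |
|---|---|---|---|
| positive | $0$ | $\asymp1$ | $\beta<1$ |
| positive | $\asymp x^\alpha$ | $\asymp s^{(m+1)/(1+\alpha)}$ | $\beta<1+\frac{m+1}{1+\alpha}$ |
| zero | $\asymp x^\alpha$ | $\asymp s^{m+1+\alpha}$ | $\beta<m+2+\alpha$ |
| zero | $0$ | $0$ | always |

An isolated atom at zero, however small, has the same threshold as the original bridge. The same atom can become affordable if small positive counts are frequent enough.

Since $\Lambda(\delta_y)=y$, a bridge with a fixed endpoint $y>0$ exists within (1) exactly when $y\le b_0$. The case $y=b_0$ is given by $u\equiv0$. The minimal cost of such a bridge is finite for every $\beta$. For constant $\sigma$, (8) shows that as $y\to0$ it has order $\ln(1/y)$ if $\beta=1$, and order $y^{1-\beta}$ if $\beta>1$.

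### 4.3 Models for *Ayu*

The models identified in [2, Table 2] have $T=1$, $c=1$, and strictly decreasing volatility. Their total supplies are $b_0\approx0.0600$ in 2023 and $b_0\approx0.0661$ in 2024. Because $\beta=m/(m+1)<1$, every law with $\Lambda(\nu)<b_0$ is attainable at finite cost. Apart from $\delta_{b_0}$, no other light-tailed law is attainable.

For 2023, the coefficients are $a_t=0.03375+0.05255(1-t)$ and $\sigma_t^2=0.1276+0.3853(1-t)$. At $y=0.5$, numerical quadrature of (10) gives approximately $0.025$. Freezing the volatility at its sunrise or sunset value gives approximately $0.044$ or $0.0006$, respectively. The time dependence therefore has a substantial effect for the fitted parameters.

## 5. Conclusion

We studied the terminal distributions that the controlled fish-count model can produce. Up to boundary cases, they are determined by comparing the total supply with the endpoint of one nonlinear barycenter equation. Under the sufficient conditions for attainability, finiteness of the cost is decided by the lower quantiles of the target.

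Some questions remain open. For non-constant volatility, we have not classified laws with $\Lambda(\nu)\le b_0$ that are not light-tailed, and we treated the equality $\Lambda(\nu)=b_0$ only for strictly decreasing volatility. For constant volatility our controls are optimal up to constants, but we have not identified exact minimizers. Two prescribed marginals with time-dependent volatility would require an extension of (5).

## Appendix

### A. Auxiliary results

The constant $C$ may change from line to line. Unless stated otherwise, it depends only on $T,a,\sigma,m,w$.

***Lemma 1 (Barycenter equation)***

*Let $g(p,l)$ be either $k(l)$ or a measurable function of $p$ alone with values in $[\underline\kappa,\overline\kappa]$. Then*

$$
p\ell'=S(g(p,\ell),q-\ell),\qquad0\le\ell\le q, \tag{11}
$$

*has a unique locally Lipschitz solution on $(0,1)$. It is non-decreasing, it satisfies $\ell\ge\bar q$, and $\ell(p)$ depends only on the data on $(0,p)$. Moreover:*

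*(i) If $q_1\le q_2$ and $g_1\le g_2$, then $\ell_1\le\ell_2$.*

*(ii) If $q_1=q_2\le Q$ and $g_1\le g_2+\varepsilon$ on $(0,p)$, then $\ell_1(p)\le(1+\varepsilon Qe^{\overline\kappa Q})\ell_2(p)$.*

*(iii) If $g=k$ and $\Lambda=\Lambda(\nu)<\infty$, then $\int e^{k(\Lambda)y}\nu(dy)<\infty$.*

***Proof.*** For $\delta\in(0,1)$, solve $p\ell'=S(g(p,\ell),(q-\ell)^+)$ on $[\delta,1)$ with $\ell(\delta)=0$. On compact $p$-intervals, the right-hand side is bounded, measurable in $p$, and Lipschitz in $\ell\ge0$. A solution therefore exists and is non-decreasing. It stays below $q$, because $q$ is non-decreasing and $\ell'=0$ a.e. where $\ell>q$. As $\delta\to0$, the Arzelà–Ascoli theorem gives a solution of (11).

Put $G(p,l)=l+S(g(p,l),q(p)-l)$. Equation (11) reads $(p\ell)'=G(p,\ell)$, and $p\ell(p)\to0$ as $p\to0$. Since $G\ge q$, we obtain $\ell\ge\bar q$.

Because $\partial_zS\ge1$ and $\partial_\theta S\ge0$ for $z\ge0$, the function $G$ is non-increasing in $l\in[0,q(p)]$. Two solutions therefore satisfy

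$$
p(\ell_1-\ell_2)^+(p)\le\int_0^p\mathbf 1_{\{\ell_1>\ell_2\}}\big(G_1(r,\ell_2(r))-G_2(r,\ell_2(r))\big)\,dr .
$$

This proves uniqueness, the dependence on $(0,p)$ only, and (i). It also proves (ii), since $\partial_\theta S(\theta,z)\le z^2e^{\theta z}$ and $\bar q\le\ell_2$. Finally,

$$
\Lambda=\int_0^1G(p,\ell(p))\,dp\ge\int_0^1S\big(k(\Lambda),(q(p)-\Lambda)^+\big)\,dp,
$$

which gives (iii). □

A *window* is an interval $W=[t_0,t_1]\subset[0,T)$ of positive length $|W|$. Let $\kappa(W)$ be a median of $\kappa_t$, with respect to Lebesgue measure, over the second half of $W$.

***Lemma 2 (One step)***

*Let $x\ge b_{t_0}$, and let $\rho$ be a law on $[b_{t_0},\infty)$ with*

$$
\int e^{\kappa(W)y}\rho(dy)\le e^{\kappa(W)x}. \tag{12}
$$

*Then a control on $W$, using only the increments of $B$ in $W$, takes $Y_{t_0}=x$ to $Y_{t_1}\sim\rho$ at a cost of at most*

$$
C\,|W|^{-m}\Big(\sup_Ww^{-1}\Big)\,x\,D^{m+1}. \tag{13}
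$$

*Here $D=1$ in general. If equality holds in (12), one may take $D=\min\{1,\sup\operatorname{supp}\rho\}$.*

***Proof.*** Set $u=0$ on the first half of $W$. The increments of $B$ there supply all the random choices below.

*Decomposition.* Put $\theta=\kappa(W)$, $\chi(y)=e^{\theta y}-e^{\theta x}$, and $\chi_\pm=\int\chi^\pm d\rho$. By (12), $\chi_+\le\chi_-$. If $\chi_-=0$, then $\rho=\delta_x$ and there is nothing to do. Otherwise, $\rho$ is the mixture of the following laws, where $y'<x<y''$:

- $\delta_x$, with weight $\rho(\{x\})$;
- the law on $\{y',y''\}$ under which $\chi$ has mean zero, with weight $\chi_-^{-1}(\chi(y'')-\chi(y'))\,\rho(dy')\rho(dy'')$;
- $\delta_{y'}$, with weight $(1-\chi_+/\chi_-)\,\rho(dy')$.

The third type is absent under equality in (12). It suffices to realize the second and third types. Set $d=y''-y'$ for the second and $d=\infty$ for the third. Let $Z=Y-y'$, so that $X\ge Z$ on $W$.

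*The control.* Let $A$ be either the set $\{\kappa_t\le\theta\}$ or the set $\{\kappa_t\ge\theta\}$, restricted to the second half of $W$. Both have measure at least $|W|/4$. Put

$$
\tau_t=|A\cap[t,t_1]|,\qquad\lambda=(m+1)\min\{1,\overline\kappa d\},\qquad v_t=\lambda\mathbf 1_A(t)\frac{Z_t}{\tau_t}.
$$

Use this $v$ until the exit time $\zeta$ of $Z$ from $(0,d)$ or the first zero $t_A$ of $\tau$, whichever comes first. Afterward set $v=0$. The control is $u=v/X$, with $u=0$ where $X=0$.

Before $t_A$, this is a square-root equation with locally bounded deterministic coefficients. It has a unique strong non-negative solution by the Yamada–Watanabe theorem [19, Chapter 5].

*The cost.* Take $\psi(z)=z$ if $\overline\kappa d\ge1$, and $\psi(z)=z-z^2/(2d)$ otherwise. In both cases, $z/2\le\psi(z)\le z$ and $\lambda\mathcal L_t\psi\le-(m+1)$ on $[0,d]$. Hence $\psi(Z_t)\tau_t^{-(m+1)}$, stopped at $\zeta$, is a non-negative supermartingale before $t_A$. Therefore

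$$
\mathbb E[Z_t;\,t<\zeta]\le2x\,(\tau_t/|A|)^{m+1}. \tag{14}
$$

Since $X\ge Z$, we have $X_tu_t^{m+1}\le\lambda^{m+1}\mathbf 1_A(t)Z_t\tau_t^{-(m+1)}\mathbf 1_{\{t<\zeta\}}$. By (14),

$$
\mathbb E\int_WX_tu_t^{m+1}\,dt\le2x\lambda^{m+1}|A|^{-m},
$$

which gives (13).

*The terminal law.* The stopped process $Z$ is a non-negative supermartingale with $\mathbb E\int v\,dt\le x$, so it extends continuously to $t_A$. By (14) and Fatou's lemma, its limit is $0$ unless it has reached $d$. This realizes the third type.

For $d<\infty$, note that $\mathcal L_te^{\theta z}=\theta e^{\theta z}(\theta/\kappa_t-1)$. The bounded process $e^{\theta Z}$ is thus a submartingale for the first choice of $A$ and a supermartingale for the second. A suitable random choice between the two sets gives $\mathbb E\chi(Y_{t_1})=0$. This realizes the second type. □

### B. Proofs

***Proof of Proposition 1***

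*Step 1: a supermartingale inequality.* Consider a law $\nu$ such that

$$
b_0\le\Lambda:=\Lambda(\nu)<\infty,\qquad\int_0^1q\,\ell'\,dp<\infty. \tag{15}
$$

Suppose that $\min\{Y_T,Q\}\sim\nu$ for some control and some $Q\in[b_0,\infty]$. Let $L_t=\min_{s\le t}Y_s$. Then $b_t\le L_t\le b_0$, so $k(L_t)\le\kappa_t$. We construct a strictly increasing function $F$ such that

$$
F(\Lambda)+\mathbb E\int_0^T\Big(1-\frac{k(L_t)}{\kappa_t}\Big)v_t\,dt\le F(b_0). \tag{16}
$$

For $0\le l<\Lambda$, put $\xi(l)=q(\inf\{p:\ell(p)>l\})$. Then $\xi(l)\ge l$, and

$$
\xi(l)\le q(p)\ \text{ if }l<\ell(p),\qquad\xi(l)\ge q(p)\ \text{ if }l\ge\ell(p). \tag{17}
$$

Also $\xi(\ell(p))=q(p)$ wherever $\ell'(p)>0$. Hence $\int_0^\Lambda\xi\,dl=q(0)^2+\int_0^1q\ell'\,dp<\infty$.

The function

$$
\omega(\theta,z)=\partial_\theta\ln S(\theta,z)=\frac{\int_0^zre^{\theta r}\,dr}{\int_0^ze^{\theta r}\,dr},\qquad \omega(\theta,0)=0,
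$$

is non-decreasing in $z$ and lies in $[0,z]$. For $y\ge l$ and a.e. $l$, put

$$
\gamma(l,y)=k(l)-k'(l)\,\omega(k(l),y-l).
$$

Since $k'\le0$, this is positive and non-decreasing in $y$. Define, for $0\le l\le\Lambda$ and $y\ge l$,

$$
f(l)=\exp\int_0^l\gamma(r,\xi(r))\,dr,\qquad F(l)=\int_0^lf(r)\,dr,\qquad \phi(l,y)=F(l)+f(l)S(k(l),y-l).
$$

The function $f$ is non-decreasing, at least $1$, and absolutely continuous on $[0,\Lambda]$. Using $\partial_zS=1+\theta S$, we find for a.e. $l$ that

$$
\partial_l\phi(l,y)=f(l)\,S(k(l),y-l)\,\big[\gamma(l,\xi(l))-\gamma(l,y)\big].
$$

By (17), the function $l\mapsto\phi(l,q(p))$ is therefore minimized over $[0,\min\{q(p),\Lambda\}]$ at $l=\ell(p)$. Moreover, $\phi$ increases in $y$ and $L_T\le\min\{Y_T,Q,\Lambda\}$. With (5), we obtain

$$
\mathbb E\phi(L_T,Y_T)\ge\int_0^1\phi(\ell(p),q(p))\,dp=\int_0^1\big(pF(\ell(p))\big)'\,dp=F(\Lambda). \tag{18}
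$$

Next apply Itô's formula to $M_t=\phi(L_t,Y_t)$. The processes $L$, $f(L)$, and $k(L)$ are continuous and monotone, and their differentials are carried by $\{Y=L\}$. At $z=0$ we have $S=\partial_\theta S=0$ and $\partial_zS=1$. All terms containing these differentials therefore cancel or vanish, leaving

$$
dM_t=f(L_t)e^{k(L_t)(Y_t-L_t)}\Big[-\Big(1-\frac{k(L_t)}{\kappa_t}\Big)v_t\,dt+\sigma_t\sqrt{v_t}\,dB_t\Big].
$$

The prefactor is at least $1$, $M$ is non-negative, and $M_0=F(b_0)$. Localization, Fatou's lemma, and (18) give (16).

*Step 2: necessity.* Suppose that $\nu$ is attainable and $\Lambda(\nu)>b_0$. Choose $p'<1$ with $\ell(p')>b_0$, and put $Q=q(p')>b_0$. Truncating $\nu$ at $Q$ leaves $\ell$ unchanged on $(0,p')$. The truncated law thus satisfies (15) with $\Lambda>b_0$, contradicting (16). This proves (a).

Now let $\sigma$ be strictly decreasing, so that $k(b_t)=\kappa_t$ and $k$ is strictly decreasing on $[0,b_0]$. Let $\nu$ be attainable and light-tailed, with $\Lambda(\nu)=b_0$. Since $k(\ell(p))\to\underline\kappa$ as $p\to1$, equation (5) and the light tail imply (15). Applying (16) with $Q=\infty$ gives $(\kappa_t-k(L_t))v_t=0$ almost everywhere.

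If $v_t>0$, then $Y_t>b_t$. Also $Y_s\ge b_s>b_t$ for $s<t$. Hence $L_t>b_t$ and $k(L_t)<\kappa_t$. It follows that $v=0$ almost everywhere, so $\nu=\delta_{b_0}$. This law is attained by $u\equiv0$. The last assertion of (d) follows from **Lemma 1**(iii). It remains to prove (b) and the sufficiency in (c).

*Step 3: construction for constant volatility.* Assume $\Lambda(\nu)\le b_0$. Write $\nu_{(p,p')}$ for the image under $q$ of Lebesgue measure on $(p,p')$. For $0<x\le b_0$, the window $V(x)=\{t:x/2\le b_t\le x\}$ satisfies

$$
|V(x)|^{-m}\sup_{V(x)}w^{-1}\le Cx^{-\beta}. \tag{19}
$$

For $n\ge0$, put

$$
x_n=2^{-n}b_0,\qquad p_n=\sup\{p\in(0,1):\ell(p)\le x_n\},\qquad\nu_n=p_n\delta_{x_n}+\nu_{(p_n,1)},
$$

again with $\sup\emptyset=0$. Then $\nu_0=\delta_{b_0}$. Since $\bar q\le\ell$, we have $q=0$ on $(0,\lim p_n)$, so $\nu_n\to\nu$ weakly.

We pass from $\nu_n$ to $\nu_{n+1}$ during $V(x_{n+1})$. If $p_n=0$, nothing is needed. Otherwise, use the idle half of the window to select a subevent of $\{Y=x_n\}$ of probability $p_n$. On this event, move $Y$ to the law

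$$
\rho_n=p_n^{-1}\big(p_{n+1}\delta_{x_{n+1}}+\nu_{(p_{n+1},p_n)}\big),
$$

and set $u=0$ elsewhere. The law $\rho_n$ is supported in $[x_{n+1},q(p_n)]$.

If $p_{n+1}=1$, condition (12) is immediate. Otherwise, (6) gives

$$
\int e^{\kappa y}\rho_n(dy)=e^{\kappa\ell(p_n)}\le e^{\kappa x_n},
$$

with equality when $p_n<1$. Thus **Lemma 2** applies. Recall that $q(1)=\infty$, and note that $p_n\le p_\nu(x_n)$ because $\bar q\le\ell$. By (19), the expected cost of this step is at most

$$
Cp_nx_n^{1-\beta}\min\{1,q(p_n)\}^{m+1}\le Cx_n^{1-\beta}K_\nu(x_n). \tag{20}
$$

Concatenating the steps gives a solution of (3) on $[0,T)$. By (4), it extends continuously to $T$, and $Y_T\sim\lim\nu_n=\nu$. This proves (c). Since $K_\nu$ is non-decreasing, summing (20) gives

$$
J(u)\le C(1+I(\nu)). \tag{21}
$$

For $\nu=\delta_0$, every $p_n$ equals $1$. The construction and (21) then hold for arbitrary $\sigma$.

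*Step 4: construction for general volatility.* Let $\nu\ne\delta_0$ satisfy $\Lambda(\nu)<b_0$ and $\int e^{\theta y}\nu(dy)<\infty$ with $\theta>\underline\kappa$. Choose $x_{-1}\in(\Lambda(\nu),b_0)$ with $k(x_{-1})<\theta$.

If $\nu$ has bounded support, set $p_0=1$. Otherwise, choose $p_0<1$ so close to $1$ that $q(p_0)\ge b_0$, $\ell(p_0)>0$, and

$$
\nu_{-1}:=p_0\delta_{x_{-1}}+\nu_{(p_0,1)}\quad\text{satisfies}\quad\int e^{\theta y}\nu_{-1}(dy)\le e^{\theta b_0}. \tag{22}
$$

In both cases (22) holds, $q$ is bounded on $(0,p_0)$, and $x_0:=\ell(p_0)\in(0,x_{-1})$.

Given $\varepsilon>0$, choose levels $x_0>x_1>\dots>x_{n_0}>0$ with gaps at most $\varepsilon$ and $x_{n_0}\le\varepsilon$. Continue with $x_{n+1}=x_n/2$ for $n\ge n_0$. We claim that there are non-overlapping windows $W_{-1},W_0,W_1,\dots$, in chronological order, such that

$$
b_t\le x_n,\qquad k(x_n)\le\kappa_t\le k(x_n)+C\varepsilon\qquad(t\in W_n). \tag{23}
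$$

For $n>n_0$, take $W_n=V(x_n)$. For $-1\le n\le n_0$, let $t_n$ be the first minimizer of $\kappa_t$ on $\{3x_{n_0}/4\le b_t\le x_n\}$. These times are non-decreasing in $n$. Take

$$
W_n=[t_n+(n+1)\delta,\ t_n+(n+2)\delta]
$$

with $\delta>0$ sufficiently small. The lower bound on $\kappa_t$ in (23) follows from the definition of $k$. The upper bound holds because $\kappa$ is Lipschitz and $\{b_t\le x_{n_0}\}$ has length at most $C\varepsilon$.

For $n\ge1$, put $p_n=\sup\{p:\ell(p)\le x_n\}<p_0$. Define $g(p)=\kappa(W_{n+1})$ on $(p_{n+1},p_n]$ for $n\ge0$, and $g(p)=k(\ell(p))$ elsewhere. On $(p_{n+1},p_n]$ we have $x_{n+1}<\ell\le x_n$, so (23) gives

$$
k(\ell(p))\le g(p)\le k(\ell(p))+C\varepsilon .
$$

Let $\tilde\ell$ solve (11) with this $g$. The function $\ell$ solves (11) with the coefficient $p\mapsto k(\ell(p))$. By **Lemma 1**(i) and (ii),

$$
\ell\le\tilde\ell\le(1+C'\varepsilon)\ell\quad\text{on }(0,p_0],
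$$

where $C'$ may depend on $\nu$ and $p_0$, but not on $\varepsilon$. Fix $\varepsilon$ so small that $C'\varepsilon\le1$, $\tilde\ell(p_0)\le x_{-1}$, and $\kappa(W_{-1})\le\theta$.

For $n\ge0$, put $y_n=\tilde\ell(p_n)$ if $p_n>0$, and $y_n=x_n$ otherwise. Then $y_n\in[x_n,2x_n]$. Let $\nu_n=p_n\delta_{y_n}+\nu_{(p_n,1)}$. We apply **Lemma 2** successively:

- In $W_{-1}$, move $\delta_{b_0}$ to $\nu_{-1}$. Condition (12) follows from (22) and Jensen's inequality.
- In $W_0$, move the mass $p_0$ from $x_{-1}$ down to $y_0$.
- In $W_{n+1}$, if $p_n>0$, move the mass $p_n$ at $y_n$ to $p_{n+1}\delta_{y_{n+1}}+\nu_{(p_{n+1},p_n)}$.

The last target is supported in $[x_{n+1},q(p_n)]$. On $(p_{n+1},p_n)$ the coefficient $g$ is the constant $\kappa(W_{n+1})$, and (11) gives $(pe^{g\tilde\ell})'=e^{gq}$. Integrating this identity shows that (12) holds with equality.

As in Step 3, the concatenated control satisfies $Y_T\sim\nu$. This proves (b), and hence completes (d). Each step has finite cost, and (20) holds for $n\ge n_0$. Consequently,

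$$
I(\nu)<\infty\quad\Longrightarrow\quad J(u)<\infty. \tag{24}
$$

□

***Proof of Proposition 2***

By (21) and (24), only (a) remains. Take a control with $X_T\sim\nu$ and finite cost. Set

$$
j_t=\mathbb E[X_tu_t^{m+1}],\qquad R_t=\int_t^Tj_r^{1/(m+1)}\,dr .
$$

*Step 1: a speed limit for the marginals.* Let $\psi\ge0$ be a compactly supported $C^2$ function on $[0,\infty)$ such that, for all $t$ and $y$,

$$
y^m|\mathcal L_t\psi(y)|^{m+1}\le H\psi(y)^m. \tag{25}
$$

Put $e_t=\mathbb E\psi(Y_t)$. By (4), the stochastic integral in Itô's formula is a martingale, so $e_t'=\mathbb E[u_tX_t\mathcal L_t\psi(Y_t)]$ almost everywhere. Hölder's inequality and $X\le Y$ give

$$
|e_t'|\le j_t^{\frac1{m+1}}\Big(\mathbb E\big[Y_t|\mathcal L_t\psi(Y_t)|^{\frac{m+1}m}\big]\Big)^{\frac m{m+1}}\le(Hj_t)^{\frac1{m+1}}e_t^{\frac m{m+1}} .
$$

Integrate the derivative of $(e+\delta)^{1/(m+1)}$ and let $\delta\to0$. This yields

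$$
\Big|e_t^{\frac1{m+1}}-e_T^{\frac1{m+1}}\Big|^{m+1}\le HR_t^{m+1}. \tag{26}
$$

Let $N=2m+2$, so that $(N-2)(m+1)=Nm$. For $0<d\le1$, define

$$
\psi_{0,d}(y)=(1-y/d)_+^N,\qquad\psi_{1,d}(y)=y(1-y/d)_+^N .
$$

For $i=0,1$, we have $|\mathcal L_t\psi_{i,d}(y)|\le Cd^{\,i-2}(1-y/d)_+^{N-2}$. Hence (25) holds with $H=Cd^{-(m+2)}$ for $\psi_{0,d}$, and with $H=Cd^{-(m+1)}$ for $\psi_{1,d}$.

*Step 2: the effect of the floor.* Put $\Gamma=2^{2N+3}$ and $s_0=\min\{1/4,b_0/\Gamma\}$. For $0<s\le s_0$, let $t$ be the time with $b_t=\Gamma s$. We claim that

$$
R_t^{m+1}\ge C^{-1}sK_\nu(s). \tag{27}
$$

Write $p=p_\nu(s)$ and $z=\min\{1,q(p)\}$. We may assume $p,z>0$. From $\int_0^pq\le ps$, we obtain

$$
\mathbb P(Y_T\le2s)\ge p/2,\qquad\mathbb E[Y_T;\,Y_T<z]\le ps. \tag{28}
$$

Take $d=\max\{4s,z/2\}\le1$. By (28), $\mathbb E\psi_{0,d}(Y_T)\ge2^{-N-1}p$.

If $\mathbb E\psi_{0,d}(Y_t)\le2^{-N-2}p$, then (26) gives

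$$
R_t^{m+1}\ge C^{-1}pd^{m+2}\ge C^{-1}psz^{m+1},
$$

which is (27).

Otherwise, $\mathbb P(Y_t<d)>2^{-N-2}p$. Since $Y_t\ge\Gamma s>4s$, this forces $d=z/2$. It follows that

$$
\mathbb E\psi_{1,z}(Y_t)\ge\Gamma s\,2^{-N}\,2^{-N-2}p=2ps .
$$

On the other hand, $\mathbb E\psi_{1,z}(Y_T)\le ps$ by (28). Applying (26) to $\psi_{1,z}$ again gives (27).

*Step 3: integration in time.* Hardy's inequality [20, Theorem 330] states that, for $\varphi\ge0$ and $\beta,m>0$,

$$
\int_0^\infty\Big(\int_0^r\varphi\Big)^{m+1}r^{-\beta-1}\,dr\le\Big(\frac{m+1}\beta\Big)^{m+1}\int_0^\infty\varphi(r)^{m+1}r^{m-\beta}\,dr .
$$

Apply it to $\varphi(r)=j_{T-r}^{1/(m+1)}\mathbf 1_{\{r<T\}}$. By Assumption (b),

$$
\int_0^TR_t^{m+1}(T-t)^{-\beta-1}\,dt\le CJ(u).
$$

Now substitute $b_t=\Gamma s$ and use (27). We obtain $\int_0^{s_0}K_\nu(s)s^{-\beta}\,ds\le CJ(u)$. The integral over $[s_0,b_0]$ is at most $C$, which proves (a). □

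***Proof of Proposition 3***

Now $Y_0=X_0+b_0$. The process $e^{\kappa Y}$ is a non-negative local martingale with an integrable initial value, hence a supermartingale. Jensen's inequality gives (9).

Conversely, assume (9). For $n\ge1$, define $x_n,p_n,\nu_n$ as in Step 3 of the proof of **Proposition 1**. The passage from $\nu_1$ to $\nu$ there does not use $\Lambda(\nu)\le b_0$, and it costs at most $CI(\nu)$. It remains to reach $\nu_1$ during $V(x_1)$.

For a law $\rho$, write $\Pi_\rho(\eta)=\int(\eta-e^{\kappa y})^+\rho(dy)$. Let $\mu'$ be the law of $Y_0$. We claim that $\Pi_{\mu'}\le\Pi_{\nu_1}$. If $p_1=0$, this is (9). If $p_1=1$, it follows from $Y_0\ge x_1$.

Suppose $0<p_1<1$. Both functions vanish for $\eta\le e^{\kappa x_1}$. For $\eta\ge e^{\kappa q(p_1)}$, equation (6) gives $\Pi_{\nu_1}=\Pi_\nu\ge\Pi_{\mu'}$. Between these two points, $\Pi_{\nu_1}$ is affine and $\Pi_{\mu'}$ is convex. This proves the claim. Letting $\eta\to\infty$ also shows that $e^{\kappa y}$ is $\nu_1$-integrable.

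We use Strassen's theorem [21] in the following form. If integrable variables $U,U'$ satisfy $\mathbb E(\eta-U)^+\le\mathbb E(\eta-U')^+$ for all $\eta$, then their laws have a coupling with $\mathbb E[U'\mid U]\le U$. It provides a kernel from $\mu'$ to $\nu_1$ satisfying (12) for $\mu'$-almost every starting point.

Apply **Lemma 2** conditionally on $Y_0$; its explicit construction is measurable in the data. This step costs at most $C\,\mathbb EY_0$, which proves attainability and the upper bound. The proof of **Proposition 2**(a) uses the initial value only through the finiteness of (4), so the lower bound also holds. □

***Proof of Proposition 4***

For $0<\pi<1$, let $\nu^\pi=(1-\pi)\delta_0+\pi\delta_y$. The solution of (5) vanishes up to $p=1-\pi$. Separating variables afterward gives

$$
\int_0^{\Lambda(\nu^\pi)}\frac{dl}{S(k(l),y-l)}=-\ln(1-\pi).
$$

Let $\pi^*$ be the right-hand side of (10). The substitution $l=b_t$ shows that $\Lambda(\nu^\pi)-b_0$ has the same sign as $\pi-\pi^*$. By **Proposition 1**(b), $\nu^\pi$ is attainable for every $\pi<\pi^*$.

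Conversely, suppose that $X_T\sim\nu$ and $\mathbb P(X_T\ge y)\ge\pi$. The quantile function of $\nu$ then dominates that of $\nu^\pi$. **Lemma 1**(i) and **Proposition 1**(a) give $\Lambda(\nu^\pi)\le\Lambda(\nu)\le b_0$, so $\pi\le\pi^*$. □

***Proof of Proposition 5***

By **Proposition 2**, we need only decide whether $I(\nu)$ is finite. The first assertion follows from $K_\nu\le1$. Put $p_*=\nu(\{0\})$, and consider the rows of **Table 1** in order.

In the first row, $p_\nu(s)\ge p_*>0$ and $q(p_*)>0$, so $K_\nu\asymp1$.

In the second row, $q(p_*+\delta)\asymp\delta^{1/\alpha}$ and $\bar q(p_*+\delta)\asymp\delta^{1+1/\alpha}$ for small $\delta>0$. Hence $p_\nu(s)\asymp1$ and $q(p_\nu(s))\asymp s^{1/(1+\alpha)}$.

In the third row, $q(p)\asymp\bar q(p)\asymp p^{1/\alpha}$ for small $p$. Hence $p_\nu(s)\asymp s^\alpha$ and $q(p_\nu(s))\asymp s$.

In the last row, $p_\nu(s)=0$ for small $s$. Substituting these estimates into (7) gives the stated criteria. □
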